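# Optimal Consumption and Investment with Staged Energy Retrofits in a Complete Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** Britto, Oliveira and Kleinebrahm showed that a household with Stone–Geary preferences, constant income and a constant energy price adopts a single retrofit at a wealth threshold. This article solves the problem for any finite number of irreversible measures, with general preferences and with a stochastic, possibly non-Markovian, energy price and income. Besides regularity and integrability, we assume that the market is complete and rewards some risk that does not move the energy price, that heating is a normal good, and that fuel intensity and cost are submodular functions of the installed set. An optimal strategy exists in which each measure is triggered by a wealth threshold, and a richer household installs every measure no later than a poorer one. At a constant energy price, the order, bundling and timing of all measures follow from one static maximisation, and the thresholds are explicit. For Stone–Geary preferences we also obtain pathwise rebound and backfire results and, at constant price and income, the exact social cost, which was previously approximated for households that wait.

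## 1. Introduction

Households take up energy-efficiency measures more slowly than engineering appraisals suggest they should (Hausman, 1979; Jaffe & Stavins, 1994). One response to this *energy-efficiency gap* is to model the household's decision more carefully. Hassett & Metcalf (1993) brought irreversibility and price risk into a cost-minimisation problem. Britto, Oliveira & Kleinebrahm (2026), hereafter BOK, placed the retrofit inside a model of optimal consumption and portfolio choice. Their main result, Theorem 2, states that a household with Stone–Geary preferences adopts a given retrofit when its wealth first reaches an explicit threshold. Price and income are constant, and the welfare effects for a household that waits rest on an approximation. BOK name bounded heating demand, risky income and price dynamics as the principal open extensions. They treat the depth of the retrofit only by fixing it in advance.

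A dwelling need not be renovated in one step. A household facing $N$ measures chooses $N$ interacting stopping times, and shared costs make the problem non-concave. Our starting point is that the rebound effect itself gives this problem structure. Each measure makes heating cheaper and so raises heating demand, which raises the value of further savings. This article makes four contributions.

First, we solve the $N$-measure problem with general preferences, including bounded heating demand, and with hedgeable stochastic price and income (Theorem 1). We assume a complete market with a priced risk that does not move the energy price, normal heating demand, and submodular fuel intensity and cost that depend only on what is installed. Section 2 gives the precise conditions. Second, when savings and costs are additive apart from one shared cost, measures are installed in order of cost per unit of fuel intensity saved, whatever the preferences, wealth or price process (Proposition 2). Third, at a constant energy price the solution is explicit for general preferences and non-convex costs (Theorem 3). BOK's theorem is the one-measure Stone–Geary case (Corollary 4). Fourth, for Stone–Geary preferences we prove pathwise rebound and backfire results and, at constant price and income, compute the social cost without approximation (Theorem 5).

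The closest mathematical work concerns retirement. Duality for utility maximisation with one stopping time is due to Karatzas & Wang (2000), and Farhi & Panageas (2007) used it to obtain a wealth threshold. Jeon & Koo (2021) allow general utility with constant coefficients. For one measure and a constant price, our threshold equation is essentially theirs, applied to indirect utilities. Yang, Koo & Shin (2021) obtain a stochastic threshold for one retirement decision in a non-Markovian market. Ha & Jeon (2026) treat repeated job switches, in a model whose dual switching problem does not involve the consumption utility. A retrofit changes a relative price, so here preferences enter every stopping decision.

We also draw on the theory of irreversible investment. Running-extremum rules for concave capacity problems go back to Pindyck (1988); see also Riedel & Su (2011). Their derivation by Wiener–Hopf factorisation is due to Boyarchenko & Levendorskii (2007); see also Ferrari & Salminen (2016). We combine that factorisation with the lattice methods of Topkis (1978), which take the place of concavity. Mutually exclusive projects behave differently and can have disconnected investment regions (Décamps, Mariotti & Villeneuve, 2006).

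Section 2 sets out the model and Section 3 solves it. Section 4 revisits BOK's German single-family home, and Section 5 concludes. All proofs are in Appendix A.

## 2. The model

### 2.1. The agent's decision problem

Let $B=(B^1,\dots,B^d)$ be the canonical Brownian motion with its augmented filtration, and write $\mathbb E_t$ for conditional expectation. There is a bond with rate $r>0$. There are $d$ risky assets which span $B$ and have a constant market price of risk $\kappa\in\mathbb R^d$. The discount rate $\delta>0$ includes the hazard rate of the agent's horizon. Put
$$
\xi_t=\exp\!\big(-(r+\tfrac12|\kappa|^2)t-\kappa\cdot B_t\big),\qquad \zeta_t=e^{\delta t}\xi_t .
$$

**Assumption 1 (market).** We have $\kappa_1\neq0$. The energy price $P_t>0$ is progressively measurable for the filtration of $(B^2,\dots,B^d)$. Income $Y_t\ge0$ is progressively measurable, and its value $I_t=\xi_t^{-1}\mathbb E_t\int_t^\infty\xi_uY_u\,du$ is finite at $t=0$.

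The price may be seasonal, mean-reverting and correlated with every risky asset. For $d=1$ it is deterministic, and $\kappa_1\ne0$ is implied by BOK's assumption of a positive risk premium.

There are $N$ measures. The feasible *packages* form a family $\mathcal M$ of subsets of $\bar M=\{1,\dots,N\}$. It contains $\emptyset$ and $\bar M$ and is closed under union and intersection, which allows for precedence constraints. With package $M$ installed, a unit of heating needs $u(M)>0$ units of fuel, so $u$ is the reciprocal of efficiency. The package costs $K(M)\ge0$, with $K(\emptyset)=0$. As in BOK, it is financed by a perpetual payment $\rho K(M)$, where $\rho>0$. Extending a package therefore costs the difference in $K$.

**Assumption 2 (technology).** The function $u$ is strictly decreasing under inclusion. Both $u$ and $K$ are submodular:
$$
u(M\cup M')+u(M\cap M')\le u(M)+u(M'),
$$
and likewise for $K$.

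Two examples are central. In a *ladder* of retrofit depths the packages are nested. Submodularity is then automatic, so the costs are arbitrary. In the *additive* case every subset is feasible and
$$
u(M)=u(\emptyset)-\sum_{j\in M}\Delta_j,\qquad K(M)=K_0\mathbb 1_{\{M\neq\emptyset\}}+\sum_{j\in M}K_j, \tag{1}
$$
with $\Delta_j>0$ and $K_0,K_j\ge0$. This describes insulation of roof, walls and windows with a shared set-up cost.

The agent consumes a numeraire $x\ge\underline x\ge0$ and heating $s\ge\underline s\ge0$, with concave utility $U$ that may take the value $-\infty$. For a marginal utility $y>0$ and a price of heating $p>0$, let
$$
\Phi(y,p)=\sup_{x,s}\,[\,U(x,s)-y(x+ps)\,].
$$

**Assumption 3 (preferences).** The supremum is attained at a unique bundle $(x(y,p),s(y,p))$, continuous in $(y,p)$. As $y$ runs over $(0,\infty)$, spending $e(y,p)=x(y,p)+ps(y,p)$ decreases strictly from $\infty$ to $\underline x+p\underline s$. Heating is a normal good, that is, $s(y,p)$ is non-increasing in $y$.

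**Assumption 4 (integrability).** For all $y>0$ and $M\in\mathcal M$,
$$
\mathbb E\int_0^\infty e^{-\delta t}|\Phi(y\zeta_t,P_tu(M))|\,dt<\infty,
$$
and $t\mapsto\mathbb E[\xi_te(y\zeta_t,P_tu(M))]$ is integrable on $(0,\infty)$ and bounded near zero.

Assumption 3 holds for BOK's Stone–Geary utility
$$
U(x,s)=\frac{\big((x-\underline x)^{1-\beta}(s-\underline s)^\beta\big)^{1-\gamma}}{1-\gamma},\qquad 0<\beta<1<\gamma,\quad \underline s>0, \tag{2}
$$
with or without a cap $s\le s_{\max}$, where $s_{\max}>\underline s$. It also holds for strictly concave separable utilities with a bliss temperature and Inada conditions in $x$. For (2), Hölder's inequality shows that Assumption 4 holds whenever $t\mapsto\mathbb E[\xi_tP_t]$ is integrable and bounded near zero.

A *plan* is a vector of stopping times $\tau_1,\dots,\tau_N\in[0,\infty]$ such that $A_t=\{j:\tau_j\le t\}\in\mathcal M$ for all $t$. We identify the plan with the process $A$, and set $A_{t-}=\{j:\tau_j<t\}$. If the portfolio has exposure $a_t\in\mathbb R^d$ to $B$, wealth follows
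$$
dW_t=\big(rW_t+a_t\cdot\kappa+Y_t-x_t-P_tu(A_t)s_t-\rho K(A_t)\big)dt+a_t\cdot dB_t,\qquad W_0=w. \tag{3}
$$
A progressively measurable strategy $(a,x,s,A)$ is admissible if (3) is well defined and $W_t+I_t\ge0$ for all $t$. The value function is
$$
F(w)=\sup_{a,x,s,A}\mathbb E\int_0^\infty e^{-\delta t}U(x_t,s_t)\,dt .
$$
We consider initial wealth above the cheapest cost of subsistence net of income,
$$
\underline w=\inf_A\mathbb E\int_0^\infty\xi_t\big(\underline x+P_tu(A_t)\underline s+\rho K(A_t)\big)dt-I_0 .
$$

### 2.2. Welfare implications

We use BOK's definitions. Let $s^*$ and $A^*$ be optimal. Let $\hat s$ be the optimal heating of an agent with the same initial wealth who can never renovate. The *rebound* and *backfire* measures are
$$
R_t=s_t^*-\hat s_t,\qquad Q_t=u(A_t^*)s_t^*-u(\emptyset)\hat s_t .
$$
The marginal social cost of fuel $\varpi_t$ is a geometric Brownian motion independent of $B$, with initial value $\pi>0$ and drift $\mu_\varpi$. Let $\hat\epsilon$ be the planner's effective discount rate and put $\varepsilon=\hat\epsilon-\mu_\varpi$. The change in social cost is
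$$
V_{\rm sc}=\mathbb E\int_0^\infty e^{-\hat\epsilon t}\varpi_tQ_t\,dt=\pi\,\mathbb E\int_0^\infty e^{-\varepsilon t}Q_t\,dt .
$$

## 3. The solution

Assumptions 1–4 are in force throughout.

### 3.1. The agent's optimal strategies

For a multiplier $y>0$, the money value of holding package $M$ at time $t$ is the flow
$$
g_t(y,M)=\frac{\Phi(y\zeta_t,P_tu(M))}{y\zeta_t}-\rho K(M).
$$
Define the value and the cost of a plan by
$$
J(y,A)=\mathbb E\int_0^\infty\xi_tg_t(y,A_t)\,dt,\qquad
C(y,A)=\mathbb E\int_0^\infty\xi_t\big(e(y\zeta_t,P_tu(A_t))+\rho K(A_t)\big)dt, \tag{4}
$$
and put $f(y)=y\sup_AJ(y,A)$. We write $J_\sigma$ and $C_\sigma$ when $\mathbb E\int_0^\infty$ is replaced by $\mathbb E_\sigma\int_\sigma^\infty$. A maximising plan is *earliest* if it almost surely contains every other maximising plan at all times.

**Theorem 1.** *For each $y>0$, the functional $J(y,\cdot)$ has an earliest maximiser $A(y)$. Let $w>\underline w$.*

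*(i) The equation $C(y,A(y))=w+I_0$ has a unique solution $y=y(w)$, and*
$$
F(w)=f(y)+y(w+I_0)=\min_{y'>0}\,[\,f(y')+y'(w+I_0)\,].
$$
*An optimal strategy is given by $A^*=A(y)$, by*
$$
x_t^*=x\big(y\zeta_t,P_tu(A_t^*)\big),\qquad s_t^*=s\big(y\zeta_t,P_tu(A_t^*)\big),
$$
*and by the portfolio that replicates $W_t^*=\xi_t^{-1}C_t(y,A^*)-I_t$. No optimal strategy installs any measure earlier.*

*(ii) If $w<w'$, then almost surely $A_t(y(w))\subseteq A_t(y(w'))$ for all $t$.*

*(iii) For every finite stopping time $\sigma$, package $M$ and measure $j$, there is an $\mathcal F_\sigma$-measurable threshold $w_\sigma^{M,j}\in[-\infty,\infty]$, not depending on $w$, such that almost surely on $\{A^*_{\sigma-}=M\}$,*
$$
j\in A^*_\sigma\iff W^*_\sigma\ge w_\sigma^{M,j}.
$$

Part (iii) generalises BOK's threshold. It is computed from the continuation problem at $\sigma$, so it responds to the outlook for prices and income and to what is already installed.

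Part (ii) determines the pattern of diffusion. Among agents who differ only in initial wealth, the adopters of a measure at any date are those above a single random cut-off.

In the additive case the order of installation can be read off from engineering data.

**Proposition 2.** *Under (1), if $K_i/\Delta_i\le K_j/\Delta_j$, then $\tau_i^*\le\tau_j^*$ almost surely.*

The $2^N$ packages thus reduce to a ladder. Preferences, wealth and price risk decide only when each step is taken and which steps are taken together.

### 3.2. Explicit strategies at a constant energy price

Let $P$ be constant; income may remain stochastic. Let $m>0$ and $-m'<-1$ be the roots of
$$
\tfrac12|\kappa|^2k^2+\big(\delta-r+\tfrac12|\kappa|^2\big)k-r=0 .
$$
Define the *prudent demand* for heating and the associated static net benefit by
$$
\bar s(y,p)=m\int_1^\infty s(yk,p)\,k^{-m-1}dk,\qquad
\bar g(y,M)=\int_{Pu(M)}^{Pu(\emptyset)}\bar s(y,p)\,dp-\rho K(M). \tag{5}
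$$
Prudent demand averages demand over states in which the agent is poorer than today. Also put
$$
\mathcal R\phi(y)=\frac{mm'}{r(m+m')}\Big[\int_1^\infty\phi(yk)k^{-m-1}dk+\int_0^1\phi(yk)k^{m'-1}dk\Big].
$$

**Theorem 3.** *Suppose $P$ is constant.*

*(i) For each $y$, the function $\bar g(y,\cdot)$ has a largest maximiser $M^*(y)$. There are packages $M_0\subsetneq\dots\subsetneq M_L$ and levels $\infty=y_0>y_1>\dots>y_L>y_{L+1}=0$ such that $M^*(y)=M_l$ for $y_{l+1}<y\le y_l$. Moreover,*
$$
A_t(y)=M^*\Big(y\min_{t'\le t}\zeta_{t'}\Big),\qquad
\frac{f(y)}y=J(y,\emptyset)+\frac{m'}r\int_0^1\max_M\bar g(yk,M)\,k^{m'-1}dk .
$$

*(ii) Put $e_l(y)=e(y,Pu(M_l))+\rho K(M_l)$ and, for positive $y\ge y_{l+1}$,*
$$
X_l(y)=\mathcal Re_l(y)+\sum_{i>l}(y_i/y)^{m'}\,\mathcal R(e_i-e_{i-1})(y_i). \tag{6}
$$
*Each $X_l$ is strictly decreasing, and the thresholds $X_l^*=X_l(y_l)$ satisfy $X_1^*<\dots<X_L^*$. The agent installs $M_0$ at once, and completes $M_l$ at*
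$$
\inf\{t\ge0: W_t^*+I_t\ge X_l^*\}.
$$
*While $M_l$ is the installed package, $W_t^*+I_t=X_l(y\zeta_t)$ with $y=y(w)$.*

The dynamic problem is therefore solved by an ordinary consumer-surplus appraisal, with prudent demand in place of current demand. No convexity of costs is needed. Packages that never maximise (5) are skipped, and this is how measures come to be bundled.

For Stone–Geary preferences all the integrals can be evaluated. Put
$$
q=1-\frac1\gamma,\qquad n=\gamma m',\qquad \nu=\frac{nq}{n-1}\in(0,1),\qquad
\varphi=\frac\delta\gamma+qr+\frac{q|\kappa|^2}{2\gamma}.
$$
Here $\varphi$ is Merton's consumption rate. (BOK's printed formula for it has a sign slip in the interest-rate term.) For constant $P$ and $Y$, let
$$
H=\frac{Y-\underline x-Pu(\emptyset)\underline s}r,\qquad
\theta(M)=\frac{P\underline s\,(u(\emptyset)-u(M))-\rho K(M)}r,\qquad
\alpha(M)=\Big(\frac{u(M)}{u(\emptyset)}\Big)^{\beta q}.
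$$
Thus $\theta(M)$ is BOK's subsistence net present value of the package. A subscript $l$ on $\theta$, $\alpha$ or $u$ denotes evaluation at $M_l$.

**Corollary 4.** *Suppose $U$ is given by (2), and $P$ and $Y$ are constant. Then $M_0,\dots,M_L=\bar M$ correspond to the vertices of the upper concave envelope of the points $(1-\alpha(M),\theta(M))$, read rightwards from the rightmost highest vertex. Put*
$$
v_l^*=\nu\,\frac{\theta_{l-1}-\theta_l}{\alpha_{l-1}-\alpha_l},\qquad
Z_l(v)=\alpha_lv-\theta_l+(1-\nu)\sum_{i>l}(\theta_{i-1}-\theta_i)\Big(\frac v{v_i^*}\Big)^n. \tag{7}
$$
*For $l\ge1$, package $M_l$ is completed when wealth first reaches or exceeds $w_l^*=Z_l(v_l^*)-H$. While $M_l$ is installed, $W_t^*+H=Z_l(v_t)$ with $v_t=v_0\zeta_t^{-1/\gamma}$, and*
$$
x_t^*=\underline x+(1-\beta)\varphi\alpha_lv_t,\qquad
s_t^*=\underline s+\frac{\beta\varphi\alpha_lv_t}{Pu_l},\qquad
a_t^*=\frac\kappa\gamma\,v_tZ_l'(v_t).
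$$

Take $N=1$, and write $\theta$ and $\alpha$ for the values at the single retrofit. If $\theta\ge0$, adoption is immediate. If $\theta<0$, then
$$
w_1^*=\Lambda\theta-H,\qquad \Lambda=-1-\frac{\nu\alpha}{1-\alpha}.
$$
This is BOK's threshold, since their exponent $a_0$ equals $m'-1$. Their approximation replaces $v_t$ by $Z_0(v_t)$ before adoption. By (7), it overstates discretionary spending at any given wealth, by a relative amount of at most $(1-\nu)(1-\alpha)/\nu$.

### 3.3. Exact welfare results

Let $U$ be given by (2). Define initial disposable capital and the subsistence net present value of the optimal plan by
$$
z=w+I_0-\mathbb E\int_0^\infty\xi_t\big(\underline x+P_tu(\emptyset)\underline s\big)dt,
$$
$$
\Theta=\mathbb E\int_0^\infty\xi_t\big(P_t\underline s\,(u(\emptyset)-u(A^*_t))-\rho K(A^*_t)\big)dt .
$$
The counterfactual is well posed when $z>0$. Write $\varrho_t=u(\emptyset)/u(A_t^*)$ and $\bar\varrho=u(\emptyset)/u(\bar M)$ for the current and the greatest efficiency gain. The geometric Brownian motion $\zeta_t^{-1/\gamma}$ has drift $\mu_Z=(r-\delta)/\gamma+(\gamma+1)|\kappa|^2/(2\gamma^2)$ and volatility $\sigma_Z=|\kappa|/\gamma$.

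**Theorem 5.** *Suppose $U$ is given by (2) and $z>0$.*

*(i) For any price and income processes satisfying our assumptions, almost surely for all $t$,*
$$
\frac{s_t^*-\underline s}{\hat s_t-\underline s}\ \ge\ \varrho_t^{\,1-\beta}\,(\varrho_t/\bar\varrho)^{\beta/\gamma}.
$$
*In particular, $R_t>0$ once all measures are installed. If $\Theta\le0$, then also $Q_t<0$ from that date on.*

*(ii) Suppose $P$ and $Y$ are constant, and let $A_0^*=M_l$. Then*
$$
Q_t=-\underline s\,\big(u(\emptyset)-u(A_t^*)\big)+\frac{\beta\varphi}P\big(\alpha(A_t^*)v_0-z\big)\zeta_t^{-1/\gamma}. \tag{8}
$$
*If $\theta_l\le0$, then almost surely $Q_t<0$ for all $t\ge0$.*

*(iii) In the setting of (ii), suppose $\varepsilon>\max(0,\mu_Z)$. Let $n_\varepsilon$ be the positive root of $\frac12\sigma_Z^2k(k-1)+\mu_Zk=\varepsilon$, and put $b=\beta\varphi/(P(\varepsilon-\mu_Z))$. Then*
$$
-\frac{V_{\rm sc}}\pi=\frac{\underline s\,(u(\emptyset)-u_l)}\varepsilon+b\,(z-\alpha_lv_0)
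+\sum_{i>l}\Big(\frac{v_0}{v_i^*}\Big)^{n_\varepsilon}\Big[\frac{\underline s\,(u_{i-1}-u_i)}\varepsilon+b\,(\alpha_{i-1}-\alpha_i)v_i^*\Big].
$$
*In particular, $V_{\rm sc}<0$ whenever $\theta_l\le0$.*

For one retrofit, BOK's Proposition 5 states rebound in expectation, subject to side conditions when $\theta<0$. Part (i) shows that rebound occurs on every path without those conditions, and also under price risk. Parts (ii) and (iii) remove the approximation from their Theorem 6. They also show that a household which has yet to renovate already burns less fuel than in the counterfactual, because it is saving for the retrofit.

## 4. Case study

We use BOK's published parameters:

- **Market and preferences:** $r=0.025$, $\kappa=0.225$, $\delta=0.05$, $\gamma=4$, $\beta=0.007$.
- **Household:** $Y=47$ k€/yr, $\underline x=12$ k€/yr, $\underline s=15\,^\circ$C, $w=45$ k€.
- **Prices and rates:** $P=0.21$ €/kWh, $\rho=0.04$, $\varepsilon=0.027$.

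Their three retrofit levels raise efficiency from 0.005 to 0.025, 0.030 and 0.039 °C/W, at costs of 120, 125 and 137 k€. We treat these as a ladder and count 8760 hours per year.

This gives $n=9.597$, $\nu=0.8372$ and $H=1179$ k€. The values of $\theta$ are $-15.40$, $-16.04$ and $-26.75$ k€. Those of $1-\alpha$ are $0.008414$, $0.009363$ and $0.010726$. Level 1 lies below the concave envelope of Corollary 4 and is skipped.

| | Level 1 only | All three levels |
|---|---|---|
| First retrofit | Level 1 | Level 2 |
| Wealth threshold for the first retrofit | 355 k€ | 258 k€ |
| Wealth threshold for Level 3 | – | 5.35 M€ |
| Probability of a retrofit within 25 years | 43% | 57% |
| Discounted fuel saving $-V_{\rm sc}/\pi$ | 310 MWh | 423 MWh |

BOK report $\theta=-16.2$ k€ and a threshold of 430 k€ for Level 1. The difference presumably reflects rounding of the published inputs, to which the threshold is very sensitive. Both columns above use the same inputs.

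The move to Level 3 depends on unbounded heating demand. Under a cap $s_{\max}$, its benefit over Level 2 in (5) is at most $14.15\,s_{\max}$ €/yr, against a payment of 480 €/yr. By Theorem 3, Level 3 is never installed, at any wealth, if heating is capped below 33.9 °C.

## 5. Conclusions & outlook

The wealth threshold found by BOK is one instance of a general structure. Under Assumptions 1–4, every measure has a wealth threshold, and households are sorted by wealth along every market path. At a constant energy price, the whole renovation schedule follows from a static appraisal at prudent demand.

Three limitations remain. First, price and income risk must be hedgeable, and the agent may borrow against future income. Second, cost depends only on the installed package. This excludes set-up costs that recur at each stage. Measures that are substitutes, such as insulation and a better boiler, are in general covered only when their order is prescribed. Third, under a stochastic price the thresholds are characterised but not computed. For one measure, Stone–Geary preferences and a geometric Brownian price, the dual problem is a two-factor investment problem. The integral equation that Dammann & Ferrari (2021) derive for independent factors suggests a numerical approach.

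## Appendix A. Mathematical proofs

The function $\Phi$ is convex in each variable separately. By Assumption 3, $\partial_y\Phi=-e$ and $\partial_p\Phi=-ys$. Hence $s(y,p)$ is non-increasing in $p$, and for $M\subseteq M'$,
$$
g_t(y,M')-g_t(y,M)=\int_{P_tu(M')}^{P_tu(M)}s(y\zeta_t,p)\,dp-\rho\big(K(M')-K(M)\big). \tag{A1}
$$
Since $\Phi$ and $e$ are monotone in $y$, Assumption 4 gives integrable bounds for the integrands in (4). These are uniform over plans and over $y$ in compact sets. Therefore $y\mapsto yJ(y,A)$ is convex with derivative $-C(y,A)$, and $f$ is finite and convex. As $e$ is strictly decreasing, for $y'\ne y$,
$$
y'J_\sigma(y',A)>yJ_\sigma(y,A)-(y'-y)\,C_\sigma(y,A)\quad\text{a.s.} \tag{A2}
$$

**Lemma A1.** *For $y\le y'$ and $M,M'\in\mathcal M$,*
$$
g_t(y,M\cup M')+g_t(y',M\cap M')\ge g_t(y,M)+g_t(y',M').
$$

*Proof.* Compare $g_t(y,M\cup M')-g_t(y,M)$ with $g_t(y',M')-g_t(y',M\cap M')$ using (A1). By Assumption 2, the interval $[u(M\cup M'),u(M)]$ is at least as long as $[u(M'),u(M\cap M')]$, and its right endpoint is no larger. Demand is non-negative and non-increasing in both arguments, so the first integral is at least the second. The first cost increment is at most the second, by submodularity of $K$. ∎

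Fix a finite stopping time $\sigma$ and a package $M$. A *$(\sigma,M)$-plan* is a plan with $\tau_j\ge\sigma$ for all $j$ and $\tau_j=\sigma$ for $j\in M$.

**Lemma A2.** *Among $(\sigma,M)$-plans there is an earliest maximiser $A^{\sigma,M}(y)$ of $\mathbb EJ_\sigma(y,\cdot)$, and it maximises $J_\sigma(y,\cdot)$ almost surely. Write $A(y)=A^{0,\emptyset}(y)$ and $C^{\sigma,M}(y)=C_\sigma(y,A^{\sigma,M}(y))$. The following hold almost surely.*

*(a) If $y<y'$, then $A^{\sigma,M}(y')\subseteq A^{\sigma,M}(y)$ and $C^{\sigma,M}(y')<C^{\sigma,M}(y)$.*

*(b) If $y^k\uparrow y$, the installation times of $A^{\sigma,M}(y^k)$ increase to those of $A^{\sigma,M}(y)$, and $C^{\sigma,M}(y^k)\to C^{\sigma,M}(y)$.*

*(c) On $\{A_{\sigma-}(y)=M\}$, the plans $A(y)$ and $A^{\sigma,M}(y)$ agree from $\sigma$ on.*

*Proof.* Unions and intersections of $(\sigma,M)$-plans are $(\sigma,M)$-plans. Suppose the installation times of a sequence of such plans converge. Then at each $t$ other than the $N$ limit times, the installed package is eventually constant. By right-continuity the limit is again a $(\sigma,M)$-plan, and $\mathbb EJ_\sigma$ converges by dominated convergence.

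Call the shortfall of $\mathbb EJ_\sigma(y,A)$ from its supremum the *deficit* of $A$. By Lemma A1 with $y=y'$, the deficit of a union is at most the sum of the deficits. Choose plans $A^k$ with deficit at most $2^{-k}$. Then $A^k\cup\dots\cup A^{k'}$ has deficit at most $2^{1-k}$. Letting $k'\to\infty$ and then $k\to\infty$ shows that the times $\liminf_k\tau_j^k$ form a maximiser.

Maximisers are closed under unions and limits. Take a sequence of maximisers along which $\sum_j\mathbb Ee^{-\tau_j}$ approaches its supremum over maximisers. The limit of their finite unions attains this supremum, so it is the earliest maximiser. It maximises $J_\sigma$ almost surely, since otherwise switching to another plan on an event in $\mathcal F_\sigma$ would raise $\mathbb EJ_\sigma$.

(a) Write $A$ and $A'$ for the plans at $y$ and $y'$. By Lemma A1, the deficit of $A\cup A'$ at $y$ and the deficit of $A\cap A'$ at $y'$ have a non-positive sum. So $A\cup A'$ is a maximiser at $y$, and $A'\subseteq A$. Optimality and (A2) give
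$$
yJ_\sigma(y,A)>y'J_\sigma(y',A')+(y'-y)C_\sigma(y',A'),
$$
$$
y'J_\sigma(y',A')>yJ_\sigma(y,A)-(y'-y)C_\sigma(y,A).
$$
Adding these yields $C_\sigma(y',A')<C_\sigma(y,A)$.

(b) By (a), the times increase to those of a plan containing $A^{\sigma,M}(y)$. This plan is a maximiser at $y$ by dominated convergence, so it equals $A^{\sigma,M}(y)$. Conditional dominated convergence gives the convergence of the costs.

(c) On the stated event, replace $A(y)$ from $\sigma$ on by $A^{\sigma,M}(y)$. The result is a plan, and $J$ does not fall. So on this event the two continuations have the same value of $J_\sigma$, and the continuation of $A(y)$ contains $A^{\sigma,M}(y)$. Replacing $A^{\sigma,M}(y)$ by the continuation of $A(y)$ on the same event gives the reverse inclusion. ∎

The next lemma ensures that every wealth level corresponds to a multiplier. Its proof uses the familiar likelihood-ratio device of shifting the driving noise.

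**Lemma A3.** *The function $f$ is differentiable, and $f'(y)=-C(y,A(y))$.*

*Proof.* Fix $y$, and let $h_t(y,M)=g_t(y,M)-g_t(y,\bar M)$. By (A1),
$$
h_t\le\rho K(\bar M),\qquad |h_t|\le\rho\max K+\frac{u(\emptyset)}{u(\bar M)}\,e\big(y\zeta_t,P_tu(\bar M)\big).
$$
For $\epsilon\ge0$ put
$$
D_\epsilon(y)=\xi_\epsilon^{-1}\operatorname*{ess\,sup}_A\mathbb E_\epsilon\int_\epsilon^\infty\xi_th_t(y,A_t)\,dt,\qquad
\psi_\epsilon(y)=\mathbb E[\xi_\epsilon D_\epsilon(y)].
$$
Then $0\le D_\epsilon\le\rho K(\bar M)/r$ and $f(y)=yJ(y,\bar M)+y\psi_0(y)$. By Lemma A2, $\psi_\epsilon(y)=\sup_A\mathbb E\int_\epsilon^\infty\xi_th_t(y,A_t)\,dt$. Assumption 4 therefore gives a constant $c_1$ such that
$$
|\psi_\epsilon-\psi_0|\le c_1\epsilon\quad\text{near }y,\text{ for small }\epsilon. \tag{A3}
$$

Let $\tilde{\mathbb P}$ be the risk-neutral measure on $\mathcal F_1$, under which $\tilde B_t=B_t+\kappa t$ is a Brownian motion. The variable
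$$
D'_\epsilon=\xi_\epsilon^{-1}\mathbb E_\epsilon\int_\epsilon^\infty\xi_th_t(y,A_t(y))\,dt
$$
is at most $D_\epsilon(y)$. It tends to $\psi_0(y)$ almost surely as $\epsilon\downarrow0$, by continuity of Brownian martingales. Also $\mathbb E[\xi_\epsilon(D_\epsilon(y)-D'_\epsilon)]\to0$ by (A3). Hence $D_\epsilon(y)\to\psi_0(y)$ in probability and, by boundedness, in $L^2(\tilde{\mathbb P})$.

For $k\in\mathbb R$, let $T_k$ add $k(t\wedge\epsilon)/\epsilon$ to the first coordinate of the Brownian path. This bijection preserves null sets and the filtration, so it permutes the plans. It leaves $P$ and the increments of $B$ after $\epsilon$ unchanged. It multiplies $\zeta_t$ by $e^{-\kappa_1k}$ for $t\ge\epsilon$. Therefore $D_\epsilon(y)\circ T_k=D_\epsilon(ye^{-\kappa_1k})$, and the Cameron–Martin formula gives
$$
\psi_\epsilon(ye^{-\kappa_1k})=e^{-r\epsilon}\,\tilde{\mathbb E}[L_kD_\epsilon(y)],\qquad
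L_k=\exp\Big(\frac{k\tilde B^1_\epsilon}\epsilon-\frac{k^2}{2\epsilon}\Big).
$$
The variable $L_k+L_{-k}-2$ has mean zero and second moment $4(\cosh(k^2/\epsilon)-1)$. By the Cauchy–Schwarz inequality and (A3),
$$
\big|\psi_0(ye^{\kappa_1k})+\psi_0(ye^{-\kappa_1k})-2\psi_0(y)\big|
\le4c_1\epsilon+2\sqrt{\cosh(k^2/\epsilon)-1}\;\|D_\epsilon(y)-\psi_0(y)\|_{L^2(\tilde{\mathbb P})}.
$$
Take $\epsilon=ck$ with $c>0$ fixed, divide by $k$, and let $k\downarrow0$. The right side tends to $4c_1c$. Since $f$ is convex, $\psi_0$ has one-sided derivatives, and the left side tends to $|\kappa_1|\,y\,|\psi_0'(y+)-\psi_0'(y-)|$. As $c$ is arbitrary and $\kappa_1\neq0$, the function $f$ is differentiable.

Finally, $y'\mapsto y'J(y',A(y))$ lies below $f$ and touches it at $y$, so the two derivatives agree there. ∎

**Proof of Theorem 1.** The earliest maximiser is given by Lemma A2.

(i) For an admissible strategy, let $E_t=x_t+P_tu(A_t)s_t+\rho K(A_t)$. By Itô's formula, $\xi_t(W_t+I_t)+\int_0^t\xi_uE_u\,du$ is a non-negative local martingale. Hence $\mathbb E\int_0^\infty\xi_tE_t\,dt\le w+I_0$. The definition of $\Phi$ then shows that expected utility is well defined and that, for every $y>0$,
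$$
\mathbb E\int_0^\infty e^{-\delta t}U(x_t,s_t)\,dt\le yJ(y,A)+y\,\mathbb E\int_0^\infty\xi_tE_t\,dt\le f(y)+y(w+I_0). \tag{A4}
$$

By Lemmas A2(a) and A3, the function $C(y,A(y))=-f'(y)$ is continuous and strictly decreasing. It tends to $\infty$ as $y\downarrow0$, because $\min_Me(y\zeta_t,P_tu(M))\uparrow\infty$. It is bounded below by $\underline w+I_0$.

For any fixed plan $A$, the convex function $f$ dominates $yJ(y,A)$, so its slope at infinity is at least $-\lim_{y\to\infty}C(y,A)$. Taking the infimum of this limit over $A$ shows that $C(y,A(y))\to\underline w+I_0$ as $y\to\infty$. Thus $y(w)$ exists, is unique, and is strictly decreasing in $w$.

For $y=y(w)$, the stated process $W^*$ starts at $w$ and satisfies $W^*+I\ge0$. Martingale representation gives
$$
\xi_tW^*_t+\int_0^t\xi_u(E^*_u-Y_u)\,du=w+\int_0^t\chi_u\cdot dB_u
$$
for some process $\chi$. So (3) holds with $a^*=\chi/\xi+W^*\kappa$. Both inequalities in (A4) are equalities for this strategy, which is therefore optimal. Any other optimal strategy also gives equality in (A4). Its plan thus maximises $J(y,\cdot)$ and is contained in $A(y)$.

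(ii) This follows from Lemma A2(a), since $y(w')<y(w)$.

(iii) Put $W^{\sigma,M}(y')=\xi_\sigma^{-1}C^{\sigma,M}(y')-I_\sigma$, and define, with $\inf\emptyset=\infty$,
$$
w_\sigma^{M,j}=\inf\big\{W^{\sigma,M}(y'):\ y'>0\text{ rational},\ j\in A_\sigma^{\sigma,M}(y')\big\}.
$$
This does not involve $w$. Work on $\{A^*_{\sigma-}=M\}$. There, Lemma A2(c) gives $A_\sigma^*=A_\sigma^{\sigma,M}(y)$ and $W_\sigma^*=W^{\sigma,M}(y)$. Choose rationals $y^k\uparrow y$ with $y^k<y$.

If $j\in A_\sigma^*$, every $y^k$ enters the infimum by Lemma A2(a). Part (b) then gives $w_\sigma^{M,j}\le W_\sigma^*$.

If $j\notin A_\sigma^*$, part (b) gives some $k$ with $j\notin A_\sigma^{\sigma,M}(y^k)$. By (a), only rationals below $y^k$ enter the infimum. Hence $w_\sigma^{M,j}\ge W^{\sigma,M}(y^k)>W_\sigma^*$. ∎

**Proof of Proposition 2.** Let $A^+$ be $A^*$ with measure $i$ brought forward to $\tau_i^*\wedge\tau_j^*$. Let $A^-$ be $A^*$ with measure $j$ postponed to $\tau_i^*\vee\tau_j^*$. Both are plans, and they differ from $A^*$ only for $\tau_j^*\le t<\tau_i^*$. On that interval, (A1) and the monotonicity of demand in $p$ give
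$$
g_t(y,A_t^+)-g_t(y,A_t^*)\ge\Delta_iP_ts_t^*-\rho K_i,\qquad
g_t(y,A_t^-)-g_t(y,A_t^*)\ge-\Delta_jP_ts_t^*+\rho K_j .
$$
Divide by $\Delta_i$ and $\Delta_j$ respectively, add, and integrate. Since $K_i/\Delta_i\le K_j/\Delta_j$,
$$
\frac{J(y,A^+)-J(y,A^*)}{\Delta_i}+\frac{J(y,A^-)-J(y,A^*)}{\Delta_j}\ge0 .
$$
Neither term is positive, so $A^+$ is a maximiser. As $A^*$ is the earliest one, $A^+=A^*$. ∎

**Proof of Theorem 3.** *(a) The static problem.* Prudent demand is continuous, non-negative and non-increasing in both arguments. So the proof of Lemma A1 applies to $\bar g$. Hence the maximisers of $\bar g(y,\cdot)$ are closed under union, and the largest one is non-increasing in $y$. If $y^k\uparrow y$, then $M^*(y^k)$ is eventually a fixed package containing $M^*(y)$. This package is a maximiser at $y$ by continuity, so it equals $M^*(y)$. This gives the stated form of $M^*$.

*(b) A factorisation identity.* Write $\underline\zeta_t=\min_{t'\le t}\zeta_{t'}$. Under the risk-neutral law, $\log\zeta$ is a Brownian motion with drift $\delta-r+\frac12|\kappa|^2$ and variance rate $|\kappa|^2$. Let $T$ be an independent exponential time with rate $r$. By the Wiener–Hopf factorisation (Kyprianou, 2014, Ch. 6), the variables $\log(\zeta_T/\underline\zeta_T)$ and $-\log\underline\zeta_T$ are independent and exponential, with rates $m$ and $m'$.

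For measurable $\phi\ge0$, put $\bar\phi(y)=m\int_1^\infty\phi(yk)k^{-m-1}dk$. Girsanov's theorem on each $[0,t]$ then gives
$$
\mathbb E\int_0^\infty\xi_t\phi(y\zeta_t)\,dt=\mathbb E\int_0^\infty\xi_t\bar\phi(y\underline\zeta_t)\,dt=\mathcal R\phi(y). \tag{A5}
$$
Likewise, if $\tau$ is the first time at which $y\zeta_t$ falls to $y'\le y$, then $\mathbb E[\xi_\tau;\tau<\infty]=(y'/y)^{m'}$.

*(c) The optimal plan.* Given any plan $A$, let $\sigma_1\le\dots\le\sigma_N$ be its ordered installation times. Put $A^0=\emptyset$, and $A^i=A_{\sigma_i}$ on $\{\sigma_i<\infty\}$. Let
$$
\phi_i(y)=\int_{Pu(A^i)}^{Pu(A^{i-1})}s(y,p)\,dp .
$$
This is a non-negative, non-increasing function, selected at time $\sigma_i$ from a finite list. The strong Markov property and (A5) give
$$
\mathbb E\int_{\sigma_i}^\infty\xi_t\phi_i(y\zeta_t)\,dt
=\mathbb E\int_{\sigma_i}^\infty\xi_t\bar\phi_i\Big(y\min_{\sigma_i\le t'\le t}\zeta_{t'}\Big)dt
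\le\mathbb E\int_{\sigma_i}^\infty\xi_t\bar\phi_i(y\underline\zeta_t)\,dt .
$$
Equality holds if $\zeta_{\sigma_i}=\underline\zeta_{\sigma_i}$ on $\{\sigma_i<\infty\}$. All terms are finite by (A5) and Assumption 4. Summing over $i$ and using (A1),
$$
J(y,A)-J(y,\emptyset)\le\mathbb E\int_0^\infty\xi_t\,\bar g(y\underline\zeta_t,A_t)\,dt
\le\mathbb E\int_0^\infty\xi_t\max_M\bar g(y\underline\zeta_t,M)\,dt .
$$
By (a), the process $M^*(y\underline\zeta_t)$ is a plan, and it changes only when $\zeta$ is at its running minimum. It therefore attains both bounds.

Any other maximiser attains the second bound too. It is thus contained in $M^*(y\underline\zeta_t)$ for almost every $t$, and for all $t$ by right-continuity. The law of $\underline\zeta_T$ gives the formula for $f$. This proves (i).

*(d) Wealth.* Future spending while $M_l$ is installed equals $e_l$, plus $e_i-e_{i-1}$ from the time at which $y\zeta$ reaches $y_i$, for each $i>l$. So (b) and the strong Markov property give $W_t^*+I_t=X_l(y\zeta_t)$. Directly from (6), $X_{l-1}(y_l)=X_l(y_l)$.

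Now apply (a) and (c) to the packages that contain $M_l$. For $y\le y_l$ the largest static maximiser among them is $M^*(y)$. For $y>y_l$ it is $M_l$, by monotonicity. Hence $X_l(y)=C^{0,M_l}(y)$, which is strictly decreasing by Lemma A2(a). It follows that $X_l^*<X_l(y_{l+1})=X_{l+1}^*$ for $1\le l<L$.

While $M_l$ is installed and $l<L$, we have $y\zeta_t>y_{l+1}$, so $W_t^*+I_t<X_{l+1}^*$. When $y\zeta_t$ reaches $y_{l+1}$, equality holds. If the initial package is $M_l$ with $l\geq1$, then $y\le y_l$ and $w+I_0\ge X_l^*$. This proves (ii). ∎

**Proof of Corollary 4.** For (2), the first-order conditions give
$$
x(y,p)=\underline x+(1-\beta)c(y,p),\qquad s(y,p)=\underline s+\frac{\beta c(y,p)}p,\qquad c(y,p)=c_0\,p^{\beta q}y^{-1/\gamma}, \tag{A6}
$$
for a constant $c_0>0$. Define $v$ by $\varphi v=c(y,Pu(\emptyset))$, so that $c(y,Pu(M))=\varphi\alpha(M)v$.

Direct calculation gives $\mathbb E[\xi_t\zeta_t^{-1/\gamma}]=e^{-\varphi t}$. The factorisation in part (b) above then yields
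$$
\frac r\varphi=\frac m{m+1/\gamma}\cdot\frac n{n-1}.
$$
Since $\bar s-\underline s=\frac m{m+1/\gamma}(s-\underline s)$, integrating in (5) gives
$$
\bar g(y,M)/r=\theta(M)+(1-\alpha(M))\,v/\nu .
$$
As $v$ runs over $(0,\infty)$, the largest maximiser runs through the stated vertices, with switches at the points $v_l^*$. Further,
$$
\mathcal Re_l(y)=\alpha_lv-\theta_l+\frac{\underline x+Pu(\emptyset)\underline s}r,\qquad
\mathcal R(e_i-e_{i-1})(y_i)=(1-\nu)(\theta_{i-1}-\theta_i),
$$
and $(y_i/y)^{m'}=(v/v_i^*)^n$. So (6) becomes (7). Consumption follows from (A6), and the portfolio from Itô's formula applied to $Z_l(v_t)$. ∎

**Proof of Theorem 5.** (i) Let $y$ and $\hat y$ be the multipliers of the actual and counterfactual problems, and put $\lambda=(\hat y/y)^{1/\gamma}$. Counterfactual discretionary spending $\hat c_t=c(\hat y\zeta_t,P_tu(\emptyset))$ satisfies $\mathbb E\int_0^\infty\xi_t\hat c_t\,dt=z$. By (A6), actual discretionary spending is $\lambda\alpha(A_t^*)\hat c_t$. Hence
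$$
\frac{s_t^*-\underline s}{\hat s_t-\underline s}=\lambda\varrho_t^{1-\beta q},\qquad
Q_t=-\underline s\,\big(u(\emptyset)-u(A_t^*)\big)+\frac{\beta\hat c_t}{P_t}\big(\lambda\alpha(A_t^*)-1\big). \tag{A7}
$$
Put
$$
\omega=\frac1z\,\mathbb E\int_0^\infty\xi_t\big(1-\alpha(A_t^*)\big)\hat c_t\,dt\ \in\ [0,\,1-\alpha(\bar M)].
$$
The budget equation, and the inequality $J(y,A^*)\ge J(y,\emptyset)$ evaluated by (A1), read
$$
z+\Theta=\lambda z(1-\omega),\qquad \Theta+\lambda z\,\omega/q\ge0 .
$$
Eliminating $\Theta$ and using $1-\alpha(\bar M)\le\beta q\log\bar\varrho$ gives
$$
\frac1\lambda\le1+\frac\omega{\gamma-1}\le1+\frac\beta\gamma\log\bar\varrho\le\bar\varrho^{\,\beta/\gamma}.
$$
With (A7), this proves the rebound inequality.

If $\Theta\le0$, then $\lambda\alpha(\bar M)\le\lambda(1-\omega)\le1$. So (A7) gives $Q_t<0$ whenever $A_t^*=\bar M$.

(ii) Here $\hat c_t=\varphi z\zeta_t^{-1/\gamma}$ and $\lambda=v_0/z$, so (A7) becomes (8). If $\theta_l\le0$, then (7) gives
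$$
z=Z_l(v_0)\ge\alpha_lv_0\ge\alpha(A_t^*)v_0 .
$$
The first inequality is strict when $l<L$. When $l=L$, the first term of (8) is strictly negative. In both cases $Q_t<0$.

(iii) For $i>l$, let $T_i$ be the first time at which $v_t$ reaches $v_i^*$. By (8),
$$
\begin{aligned}
-Q_t={}&\underline s\,(u(\emptyset)-u_l)+\frac{\beta\varphi}P(z-\alpha_lv_0)\zeta_t^{-1/\gamma}\\
&+\sum_{i>l}\mathbb 1_{\{t\ge T_i\}}\Big[\underline s\,(u_{i-1}-u_i)+\frac{\beta\varphi}P(\alpha_{i-1}-\alpha_i)v_t\Big].
\end{aligned}
$$
Integrate against $e^{-\varepsilon t}$ and take expectations. The claim follows from $\mathbb E\zeta_t^{-1/\gamma}=e^{\mu_Zt}$, the strong Markov property at $T_i$, and the first-passage formula $\mathbb Ee^{-\varepsilon T_i}=(v_0/v_i^*)^{n_\varepsilon}$. The sign of $V_{\rm sc}$ follows from (ii). ∎
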